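\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Exact best strategies for measuring a quantum state in low dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the best accuracy with which an invertible density matrix in $d$
dimensions can be determined from a large number of copies that are measured
one at a time, the accuracy being expressed through the Fisher information. In
every dimension we derive bounds on the uncertainty volume and on the mean
squared distance (Hilbert--Schmidt or Bures). They have the form of extremal
problems for $d$ points in Euclidean space. We prove that generalized
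measurements attain the volume bound at every invertible state if $d\le14$, and
that they attain each of the bounds if the state has at most four different
eigenvalues, in particular at every invertible state of two qubits.
\bigskip

For $d=3$, and in any dimension for states with at most two different
eigenvalues, the same optima are reached by ideal (von Neumann) measurements.
Whenever a bound is attained, we characterize all best strategies. Whether the
bounds are attained at all states in all dimensions remains open.
\bigskip

\noindent {\it PACS-numbers}: 03.65.Ta, 03.65.Wj.
\end{abstract}

\section{Introduction}

This paper is concerned with the question of how a mixed quantum state should be
measured. We are given $n$ copies of a system with a $d$-dimensional Hilbert
space, all in the same unknown invertible state $\tau$, and each copy is measured
separately. For large $n$ the accuracy is governed by the Fisher information of
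the measurement at $\tau$. A vanishing fraction of the copies suffices to locate
$\tau$ roughly, so that the measurement may be adapted to the state \cite{GM}.
Which measurement is then the best one, and how accurate is it?
\bigskip

Wootters and Fields \cite{WF} showed that mutually unbiased observables are the
best choice of $d+1$ fixed observables when the information gained is averaged
over all states. Embacher and Narnhofer \cite{EN} posed the problem for each
individual $\tau$. They quantified the remaining uncertainty by a volume and by a
mean squared distance, and found all best strategies for $d=2$. For larger $d$
they introduced an averaging over phases and compared two strategies. The first
combines the eigenbasis of $\tau$ with bases unbiased to it, and the second mixes
eigenvectors in pairs. In even dimensions $d\ge4$ the second one sometimes gives
the smaller volume. The optimum remained unknown for $d>2$, and for the distance
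they left open whether the first strategy can be beaten at all.
\bigskip

For quadratic losses the case $d=2$ had been solved by Hayashi \cite{Hay} and by
Gill and Massar \cite{GM}. The latter also proved a bound for all $d$, but for
general mixed states with $d>2$ it is not attained \cite{Li,ZH}. In higher
dimensions the optimum is known for special cases, notably pure states
\cite{GM,Li} and the tracial state \cite{Scott}.
\bigskip

More recent work has approached general states through optimization theory.
Hayashi and Ouyang \cite{HO} expressed the optimum as a program over a cone of
separable operators. A semidefinite relaxation, the Nagaoka--Hayashi bound
\cite{NH}, was evaluated for tomography by Das et al.\ \cite{Das}, exactly at the
tracial state and numerically elsewhere. For general models it is NP-hard to
decide whether that bound is attained \cite{hard}. There are numerical methods
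with certified error bounds \cite{YI}, and the worst-case number of copies is
known up to constant factors \cite{Chen,NZ}. To our knowledge, an exact solution
for all states has not been given in any dimension $d>2$.
\bigskip

We start from the phase average of Ref.~\cite{EN}, which reduces a strategy to a
real $d\times d$ matrix $G$. The matrices that occur are completely positive, a
property that is hard to test. Dropping this condition, we obtain a problem whose
solution $G^*$ is given by an extremal configuration of $d$ points. This yields
bounds in every dimension (Theorem~1). The main work is to show that $G^*$
belongs to an actual measurement. We prove this in the following cases, always
for invertible $\tau$:
\begin{itemize}
\item $d=3$, with ideal measurements, for the volume, the Hilbert--Schmidt
distance and the infidelity (Theorem~2). This solves the problem of
Ref.~\cite{EN} in three dimensions and shows that generalized measurements offer
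no advantage there.
\item Any $d$ and at most four different eigenvalues, with generalized
measurements, for the same measures of uncertainty. Ideal measurements suffice
if there are at most two different eigenvalues (Theorem~3).
\item $d\le14$, with generalized measurements, for the volume (Theorem~4).
\end{itemize}
The last result cannot follow from a general property of positive matrices, since
from $d=5$ on there are positive definite matrices with positive entries that are
not completely positive. Its proof combines a sharp estimate for $G^*$ with an
argument of Ball and Prodromou \cite{BP} on sections of the cube.
\bigskip

At the end we show that for $d\ge3$ the unbiased strategy is beaten by ideal
measurements at every invertible state except the tracial one, and we state what
we have not been able to settle.

\section{Derivation of the reduced problem}

Let $\tau=\sum_i\lambda_i|i\rangle\langle i|$ with all $\lambda_i>0$, and let
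$d\ge2$. We write $\lambda$ for the vector of eigenvalues, $\Lambda=\diag(\lambda)$,
$e_i$ for the standard basis of $\R^d$, $\one=\sum_ie_i$ and $E=\one\one^T$. The
entrywise product of matrices is denoted by $\circ$. A matrix is {\it completely
positive} if it is a finite sum of matrices $pp^T$, where the vectors $p$ have
non-negative entries. These matrices form a closed convex cone, which is stable
under $\circ$ \cite{BS}.
\bigskip

A {\it strategy} is a generalized measurement, i.e.\ a finite family of non-zero
positive operators $F_a$ that sum to the identity. It is {\it ideal} if it
consists in measuring finitely many observables with relative frequencies
$\nu_\beta$, so that its elements are $\nu_\beta P_{\beta a}$, with $P_{\beta a}$
the spectral projections. On the space of traceless hermitean operators, with
inner product $(\xi|\eta)=\Tr(\xi\eta)$, the Fisher information per copy is the
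operator $\M$ given by
\begin{equation}
(\xi|\M|\xi)=\sum_a\frac{\big(\Tr(\xi F_a)\big)^2}{\Tr(\tau F_a)}\,.\label{M}
\end{equation}
An efficient estimate from $n$ copies has the asymptotic covariance $\M^{-1}/n$.
(The operator called $\M$ in Ref.~\cite{EN} is $n/2$ times ours.) Mixing
strategies amounts to taking convex combinations of their operators $\M$. By the
chain rule, the Fisher information per copy of an adaptive sequence of
measurements is such a combination, so that these sequences need no separate
treatment.
\bigskip

We consider two kinds of loss, both infinite if $\M$ is singular.
\bigskip

\noindent {\bf a.) Volume}:\\
The uncertainty volume is proportional to $(\det\M)^{-1/2}$, and we take
$-\ln\det\M$ as the loss.
\bigskip

\noindent {\bf b.) Distance}:\\
Let $w_{ij}=w(\lambda_i,\lambda_j)$, where $w$ is a symmetric positive function,
and let $(\xi|\mathcal W|\xi)=\sum_{i,j}w_{ij}|\xi_{ij}|^2$. The loss is
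$D_w^2=\Tr(\mathcal W\M^{-1})$. The choice $w_{ij}=1$ gives the squared
Hilbert--Schmidt distance. The choice $w_{ij}=1/(2\lambda_i+2\lambda_j)$ gives
the squared Bures distance, which to leading order is the infidelity.
\bigskip

On positive definite operators these losses are strictly convex and strictly
decreasing. They are also invariant under the maps $\xi\mapsto U\xi U^\dagger$
with $U$ a diagonal unitary. Following Ref.~\cite{EN}, we may therefore improve
any strategy in two steps. First we split the $F_a$ into operators
$|u_a\rangle\langle u_a|$ of rank one, which by the Cauchy--Schwarz inequality
does not decrease $\M$. Then we conjugate with a random diagonal unitary whose
entries are independent, uniformly distributed third roots of unity. Both steps
keep an ideal strategy ideal, and we call the result {\it phase averaged}.

Let $q_a\in\R^d$ have the entries $|\langle i|u_a\rangle|^2$, so that
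$\sum_aq_a=\one$. In the average of (\ref{M}) only the terms survive in which the
phases cancel. This gives $\M=\M[G]$, where
\begin{equation}
(\xi|\M[G]|\xi)=\sum_{i,j}G_{ij}\,\xi_{ii}\xi_{jj}+\sum_{i\ne j}G_{ij}|\xi_{ij}|^2,
\qquad G=\sum_a\frac{q_aq_a^T}{\lambda\cdot q_a}\,.\label{G}
\end{equation}
Sums and products over $i\neq j$ always run over ordered pairs. The matrix $G$ is
completely positive and satisfies $G\lambda=\one$. The eigenbasis of $\tau$ has
$G=\Lambda^{-1}$. The Fourier basis, like any basis unbiased to the eigenbasis,
has $G=E$.
\bigskip

Conversely, let $G=\sum_ap_ap_a^T$ with non-zero, non-negative $p_a$, and let
$G\lambda=\one$. The vectors $q_a=(\lambda\cdot p_a)\,p_a$ sum to $\one$. Hence
the matrices $\diag(\sqrt{q_a})$ are the Kraus operators of a filter that
commutes with $\tau$. We apply this filter, record $a$, and then measure in the
Fourier basis. After the phase average, (\ref{G}) returns the given $G$. We have
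thus obtained
\bigskip

\noindent {\bf Lemma 1}:\\
{\it For every strategy of finite loss there is a phase averaged one, ideal if the
given one is, that has either the same $\M$ or a smaller loss. The matrices $G$ of
phase averaged strategies are exactly the completely positive matrices with
$G\lambda=\one$.}
\bigskip

The same connection between phase symmetry and complete positivity is known from
the separability problem for mixtures of Dicke states \cite{Yu,Tura}.

It remains to express the losses through $G$. Any $x\in\R^d$ can be written as
$x=(\one\cdot x)\lambda+x_0$ with $x_0\perp\one$, and $G\lambda=\one$ gives
\begin{equation}
x^TGx=(\one\cdot x)^2+x_0^TGx_0\,.\label{split}
\end{equation}
Thus $\M[G]$ is positive definite if and only if $G$ is positive definite and has
positive entries. In that case $G^{-1}\one=\lambda$, so that the compression of
$G$ to $\one^\perp$ has the determinant $\det G/d$ and the inverse
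$G^{-1}-\lambda\lambda^T$. Consequently
\begin{equation}
\det\M=\frac{\det G}{d}\prod_{i\ne j}G_{ij}\,,\qquad
D_w^2=\sum_iw_{ii}\big((G^{-1})_{ii}-\lambda_i^2\big)+\sum_{i\ne j}\frac{w_{ij}}{G_{ij}}\,.
\label{loss}
\end{equation}

\section{Bounds and best strategies in general}

Let $\mathcal G$ be the set of real symmetric, positive definite matrices with
positive entries and $G\lambda=\one$, whether completely positive or not. In the
coordinates $(G_{ij})_{i<j}$ it is open, bounded and convex, and it contains
$(E+\Lambda^{-1})/2$. Each loss has a positive definite Hessian on $\mathcal G$
and diverges at the boundary. It therefore has a unique stationary point $G^*$,
which is its minimum.

Put $v_{ij}=e_i/\lambda_i-e_j/\lambda_j$. Adding $t\,v_{ij}v_{ij}^T$ to $G$
preserves $G\lambda=\one$ and changes only the coordinate $G_{ij}$, by
$-t/(\lambda_i\lambda_j)$. Differentiating (\ref{loss}) in these directions, we
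find that $G^*$ is characterized by the equations
\begin{align}
v_{ij}^TG^{-1}v_{ij}&=\frac{2}{\lambda_i\lambda_jG_{ij}}&&\text{(volume)},\label{sv}\\
\big|\Omega^{1/2}G^{-1}v_{ij}\big|^2&=\frac{2\,w_{ij}}{\lambda_i\lambda_jG_{ij}^2}
&&\text{(distance)}\label{sd}
\end{align}
for all $i\ne j$, where $\Omega=\diag(w_{ii})$.
\bigskip

These equations have a geometric meaning, in the spirit of the duality theory of
optimal designs \cite{Puk}. For $G\in\mathcal G$ the matrix $C=\Lambda G\Lambda$
has the row sums $\lambda_i$. Hence any points $y_1,\dots,y_d\in\R^d$ satisfy
\begin{equation}
\sum_i\lambda_i|y_i|^2=\Tr(Y^TCY)+\frac12\sum_{i\ne j}C_{ij}|y_i-y_j|^2,\label{id}
\end{equation}
where $Y$ is the matrix with the rows $y_i$. The left side does not depend on the
strategy.
\bigskip

\noindent {\bf a.) Volume}:\\
Normalize the left side of (\ref{id}) to $d^2$. The right side is a sum of $d^2$
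non-negative numbers, namely the $d$ eigenvalues of $Y^TCY$ and the remaining
$d(d-1)$ terms. Their product is therefore at most $1$:
\begin{equation}
\det C\,(\det Y)^2\prod_{i\ne j}\tfrac12C_{ij}|y_i-y_j|^2\le1.\label{amgm}
\end{equation}
Equality holds if and only if $YY^T=C^{-1}$ and $C_{ij}|y_i-y_j|^2=2$ for all
$i\ne j$. For $G=G^*$ and $Y=C^{-1/2}$ the second condition is (\ref{sv}), and the
normalization then follows from (\ref{id}). By (\ref{loss}) we also have
$\det C\prod_{i\ne j}C_{ij}=d\,(\det\tau)^{2d}\det\M$.
\bigskip

\noindent {\bf b.) Distance}:\\
Let $A=\Lambda\Omega^{1/2}$. Completing squares gives
\begin{align*}
\Tr(\Omega G^{-1})=\Tr(AC^{-1}A)&\ge2\Tr(AY)-\Tr(Y^TCY),\\
\frac{w_{ij}}{G_{ij}}=\frac{w_{ij}\lambda_i\lambda_j}{C_{ij}}
&\ge\sqrt{2w_{ij}\lambda_i\lambda_j}\;|y_i-y_j|-\tfrac12C_{ij}|y_i-y_j|^2 .
\end{align*}
When these inequalities are added, $C$ drops out of the right side because of
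(\ref{id}). Equality holds if and only if $Y=C^{-1}A$ and
$C_{ij}|y_i-y_j|=\sqrt{2w_{ij}\lambda_i\lambda_j}$. The first condition implies
$y_i-y_j=\Omega^{1/2}G^{-1}v_{ij}$, and the second then becomes (\ref{sd}). So
equality can be reached for $G=G^*$.
\bigskip

Together with Lemma~1 and the uniqueness of $G^*$, this proves
\bigskip

\noindent {\bf Theorem 1}:\\
{\it Let $\tau$ be invertible and $d\ge2$ arbitrary.

(i) Every strategy satisfies
\begin{equation}
\frac1{\det\M}\ \ge\ \frac{d\,(\det\tau)^{2d}}{2^{d(d-1)}}\
\max_{\sum_i\lambda_i|y_i|^2=d^2}\ \det(y_1,\dots,y_d)^2\prod_{i\ne j}|y_i-y_j|^2 .
\label{BV}
\end{equation}
Any maximizing configuration gives
$G^*_{ij}=2/(\lambda_i\lambda_j|y_i-y_j|^2)$ for $i\neq j$.

(ii) Every strategy satisfies
\begin{multline}
D_w^2\ \ge\ \sum_iw_{ii}\lambda_i(1-\lambda_i)\\
+\max_{y_1,\dots,y_d\in\R^d}\Big[\sum_{i\ne j}\sqrt{2w_{ij}\lambda_i\lambda_j}\;|y_i-y_j|
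-\sum_i\lambda_i\big|y_i-\sqrt{w_{ii}}\,e_i\big|^2\Big].\label{BD}
\end{multline}
The maximizing configuration gives
$G^*_{ij}=\sqrt{2w_{ij}/(\lambda_i\lambda_j)}\,\big/\,|y_i-y_j|$ for $i\neq j$.

(iii) Each bound is attained if and only if its matrix $G^*$ is completely
positive. In that case a strategy is best if and only if $\M=\M[G^*]$.}
\bigskip

As a check, let $d=2$ and $w=1$. In (\ref{BD}) the two points move apart along
the line through $e_1$ and $e_2$, and the right side becomes
$2(1+\sqrt{\lambda_1\lambda_2})^2$. In our normalization this is the value found
in Ref.~\cite{EN}.

\section{The three-dimensional case}

Let $\mathcal I$ be the convex set of the matrices $G$ of phase averaged ideal
strategies. Already for $d=3$ it can be smaller than the set of Lemma~1. At the
tracial state, for instance, $E+ff^T$ with $f=(0,1,-1)^T$ is completely positive.
Any unit vector that contributes to it has $q=(1,2,0)/3$ or $q=(1,0,2)/3$, and
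three such $q$ cannot sum to $\one$. We shall see that $G^*$ nevertheless lies in
$\mathcal I$. In this section $d=3$, and $i,j,k$ denote three different indices.
\bigskip

Besides the eigenbasis and the Fourier basis we need one further family of bases.
Given a probability vector $q$, complete $\sqrt q$ to a real orthonormal basis
$\sqrt q,\,r,\,r'$, and measure in the basis
\begin{equation}
\sqrt q\,,\qquad (r+{\rm i}r')/\sqrt2\,,\qquad (r-{\rm i}r')/\sqrt2\,.\label{basis}
\end{equation}
The last two vectors both have the squared moduli $(\one-q)/2$. With
$\omega=\lambda\cdot q\in(0,1)$, formula (\ref{G}) gives
\begin{equation}
G(q)=E+\frac{(q-\omega\one)(q-\omega\one)^T}{\omega(1-\omega)}\in\mathcal I .\label{Gq}
\end{equation}
Let $\mathcal F$ be the plane $\{f\in\R^3:\lambda\cdot f=0\}$, with the inner
product $\langle f,g\rangle=\sum_l\lambda_lf_lg_l$. Let $0\ne f\in\mathcal F$, and
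let $f_k$ be its smallest or its largest entry. Then
$q=(f-f_k\one)/(f_i+f_j-2f_k)$ is a probability vector, and (\ref{Gq}) becomes
\begin{equation}
E+\frac{ff^T}{\phi_k}\in\mathcal I,\qquad\phi_k=f_k(f_k-f_i-f_j)>0 .\label{phi}
\end{equation}

Every $G\in\mathcal G$ can be written as
$\Lambda^{-1}-\sum_{i<j}\lambda_i\lambda_jG_{ij}\,v_{ij}v_{ij}^T$. Hence the
restriction $T$ of $G\Lambda$ to $\mathcal F$ is the self-adjoint operator
\begin{equation}
T=1-\sum_k\pi_k\,|n_k\rangle\langle n_k|\,,\qquad\pi_k=(\lambda_i+\lambda_j)\,G_{ij}\,,\label{T}
\end{equation}
where $n_k$ is the unit vector of $\mathcal F$ along $v_{ij}$. Its eigenvalues
$\kappa_1\ge\kappa_2>0$ satisfy
\begin{equation}
\kappa_1+\kappa_2+\pi_1+\pi_2+\pi_3=2 .\label{sum}
\end{equation}
The same calculation for $G=E$, where $T=0$, shows that
\begin{equation}
\sum_k(1-\lambda_k)\,|n_k\rangle\langle n_k|=1 .\label{frame}
\end{equation}
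From now on $G=G^*$.
\bigskip

\noindent {\bf a.) Volume and infidelity}:\\
In the present notation, (\ref{sv}) and the infidelity case of (\ref{sd}) read
\begin{equation}
\pi_k\,\langle n_k,T^{-1}n_k\rangle=2\qquad\text{and}\qquad
\pi_k^2\,\langle n_k,T^{-2}n_k\rangle=4,\label{s3}
\end{equation}
respectively. Let $z_1,z_2$ be orthonormal eigenvectors for $\kappa_1,\kappa_2$,
and put $x_k=\langle n_k,z_2\rangle^2-\langle n_k,z_1\rangle^2\le1$. In both cases
$\pi_k$ is a non-increasing function of $x_k$. We label the indices such that
$x_1\ge x_2\ge x_3$, and hence $\pi_1\le\pi_2\le\pi_3$. From (\ref{frame}) we get
$\sum_kx_k=\sum_k\lambda_kx_k\le x_1$, so that $x_2+x_3\le0$ and $x_3\le0$. Now
(\ref{T}) gives
\begin{equation}
\kappa_1-\kappa_2=\sum_k\pi_kx_k\le\pi_1x_1+\pi_2(x_2+x_3)\le\min_k\pi_k\,.\label{gap}
\end{equation}

The spectral decomposition of $T$ means that
\begin{equation}
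G=\kappa_2\Lambda^{-1}+(1-\kappa_2)E+ff^T,\qquad f=\sqrt{\kappa_1-\kappa_2}\;z_1 .\label{dec}
\end{equation}
If $f=0$, this is already a mixture of two bases. Otherwise we read off the
products $f_kf_l$ from (\ref{dec}). Using $G\lambda=\one$ and (\ref{sum}), we find
\[
\lambda_k(\phi_k-1+\kappa_2)=\lambda_k(G_{kk}-G_{ki}-G_{kj})-\kappa_2
=1-\pi_i-\pi_j-\kappa_2=\pi_k+\kappa_1-1 .
\]
If this were positive for two values of $k$, then by (\ref{sum}) the third of the
numbers $\pi_k$ would be smaller than $\kappa_1-\kappa_2$, contrary to
(\ref{gap}). The smallest and the largest entry of $f$ sit at different indices.
For one of these two indices we therefore have $\phi_k\le1-\kappa_2$, and by
(\ref{phi})
\begin{equation}
G=\kappa_2\,\Lambda^{-1}+(1-\kappa_2-\phi_k)\,E+\phi_k\Big(E+\frac{ff^T}{\phi_k}\Big)
\in\mathcal I.\label{mix1}
\end{equation}
\bigskip

\noindent {\bf b.) Hilbert--Schmidt distance}:\\
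Here we only need the bases (\ref{basis}) with $q=e_k$, which keep $|k\rangle$ and
mix the other two eigenvectors. The only non-zero coordinate of $G(e_k)$ is
$G_{ij}=1/(1-\lambda_k)$. Put
\[
p=\pi_1+\pi_2+\pi_3-1,\qquad b_k=G_{ij}-p .
\]
For every real $t$ we have
\begin{equation}
G=t\,\Lambda^{-1}+(p+t)\,E+\sum_k(1-\lambda_k)(b_k-t)\,G(e_k),\label{mix2}
\end{equation}
because the coefficients sum to $1$ and the off-diagonal entries agree. For
$t=\min_kb_k$ the coefficient $p+t$ is an entry of $G$ and thus positive. Hence
(\ref{mix2}) is a convex combination as soon as all $b_k$ are positive.

At the tracial state (\ref{sd}) is solved by $G_{ij}=3/4$, so that $b_k=1/4$. By
the implicit function theorem, $G^*$ depends continuously on $\lambda$. It is
therefore enough to show that no $b_k$ can vanish.

Suppose that $b_2=0$ and, without loss of generality, $b_3\le b_1$. With
$g_k=e_k-\lambda_k\one$, equation (\ref{mix2}) for $t=0$ becomes
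\[
G=\one\one^T+\frac{b_1}{\lambda_1}\,g_1g_1^T+\frac{b_3}{\lambda_3}\,g_3g_3^T .
\]
The basis dual to $\one,g_1,g_3$ consists of $\lambda$, $a=e_1-e_2$ and
$c=e_3-e_2$. Since $G$ is positive definite, $b_1$ and $b_3$ are positive, and
$G^{-1}=\lambda\lambda^T+(\lambda_1/b_1)\,aa^T+(\lambda_3/b_3)\,cc^T$. It follows
that
\[
G^{-1}v_{13}=\frac a{b_1}-\frac c{b_3}\,,\qquad
G^{-1}v_{12}=\frac{\lambda_1+\lambda_2}{\lambda_2b_1}\,a+\frac{\lambda_3}{\lambda_2b_3}\,c\,,
\]
and $G^{-1}v_{32}$ is obtained from the second formula by exchanging the indices
$1$ and $3$ as well as $a$ and $c$. As $|a|^2=|c|^2=2$ and $a\cdot c=1$, we get
\[
|G^{-1}v_{13}|\le\frac{\sqrt2}{b_3}\,,\quad
|G^{-1}v_{12}|\ge\sqrt2\,\frac{\lambda_1+\lambda_2}{\lambda_2b_1}\,,\quad
|G^{-1}v_{32}|\ge\sqrt2\,\frac{\lambda_2+\lambda_3}{\lambda_2b_3}\,.
\]
We insert this into (\ref{sd}) and use $G_{13}=p>0$, $G_{12}>p$ and $G_{23}>b_1$.
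The result is
\[
b_3\le\sqrt{\lambda_1\lambda_3}\;p,\quad
\lambda_2b_1>(\lambda_1+\lambda_2)\sqrt{\lambda_1\lambda_2}\;p,\quad
\lambda_2b_3>(\lambda_2+\lambda_3)\sqrt{\lambda_2\lambda_3}\;b_1 .
\]
Since $(\lambda_1+\lambda_2)(\lambda_2+\lambda_3)=\lambda_2+\lambda_1\lambda_3>\lambda_2$,
the product of the last two inequalities gives $b_3>\sqrt{\lambda_1\lambda_3}\,p$,
which contradicts the first. This establishes
\bigskip

\noindent {\bf Theorem 2}:\\
{\it Let $d=3$ and let $\tau$ be invertible. For each of the volume, the
Hilbert--Schmidt distance and the infidelity, the bound of Theorem~1 is attained
by an ideal strategy. For the volume and the infidelity one may take the phase
average of the three bases in (\ref{mix1}). For the Hilbert--Schmidt distance one
may take that of the bases in (\ref{mix2}), with $t=\min_kb_k$.}
\bigskip

The best strategy for the Hilbert--Schmidt distance thus uses the unbiased bases
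and the pairwise mixing of Ref.~\cite{EN} together.

As an example for the volume, let $\lambda=(\frac35,\frac15,\frac15)$. Then
(\ref{s3}) is solved by $G_{12}=G_{13}=\frac23$ and $G_{23}=1$, with
$\kappa_1=\frac13$ and $\kappa_2=\frac15$. The eigenbasis, the Fourier basis and
the basis mixing $|2\rangle$ with $|3\rangle$ are used with the frequencies
$\frac15$, $\frac23$ and $\frac2{15}$. This gives $\det\M=400/2187\approx0.183$,
whereas the best mixture of the first two bases gives about $0.154$.

\section{Best strategies in higher dimensions}

For $d>3$ we return to generalized measurements, so that by Theorem~1 we have to
show that $G^*$ is completely positive. We first treat states with few different
eigenvalues, and then the volume for arbitrary states.
\bigskip
\bigskip

\noindent {\bf States with few different eigenvalues}
\medskip

\noindent We group the indices into blocks $I_\alpha$ of equal eigenvalues, with
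sizes $m_\alpha$. Being unique, $G=G^*$ is invariant under permutations within the
blocks. Let $\bar G_{\alpha\beta}$ be the mean of the entries $G_{ij}$ with
$i\in I_\alpha$ and $j\in I_\beta$. The matrix $\bar G$ is positive definite and
has positive entries. By a theorem of Maxfield and Minc \cite{MM,BS}, every
positive semidefinite matrix with non-negative entries and at most four rows is
completely positive. If there are at most four blocks, $\bar G$ is therefore
completely positive. So is the $d\times d$ matrix $\tilde G$ that has the constant
value $\bar G_{\alpha\beta}$ on $I_\alpha\times I_\beta$.

Let $t_\alpha=G_{ij}/\bar G_{\alpha\alpha}$ for $i\ne j$ in $I_\alpha$, and
$t_\alpha=1$ if $m_\alpha=1$. Within a block $G_{ij}\le G_{ii}$, so that
$t_\alpha\le1$. We define a random vector $\eta$, independently on each block.
With probability $t_\alpha$ it equals $1$ throughout $I_\alpha$. Otherwise it
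equals $m_\alpha$ at one uniformly chosen index and $0$ at the others. Then
$\Ex\,\eta_i\eta_j$ is $1$ for indices in different blocks, $t_\alpha$ for
different indices in $I_\alpha$, and $t_\alpha+(1-t_\alpha)m_\alpha$ on the
diagonal. Hence $G=\tilde G\circ\Ex(\eta\eta^T)$, and $G$ is completely positive.
\bigskip

With two blocks we can say more. For $i\ne j$ in the same block, $v_{ij}$ is an
eigenvector of $G$ with the eigenvalue $G_{ii}-G_{ij}$, and both (\ref{sv}) and
(\ref{sd}) reduce to $G_{ii}=2G_{ij}$. In view of $G\lambda=\one$, the matrix $G$
is then determined by the common value $g>0$ of its entries between the blocks.
Let $x$ be the vector that agrees with $\lambda$ on the first block and vanishes
on the second. By (\ref{split}) and $(G-E)\lambda=0$,
\[
0\le x^T(G-E)\,x=-x^T(G-E)(\lambda-x)=(1-g)(\one\cdot x)(1-\one\cdot x),
\]
so that $g\le1$.

Now choose the Fourier basis with probability $g$ and the eigenbasis otherwise,
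and rotate it by independent Haar distributed unitaries in the two eigenspaces of
$\tau$. The denominators in (\ref{G}) do not change. The averaged matrix has the
entries $g$ between the blocks. Within a block it satisfies $G_{ii}=2G_{ij}$,
because a uniformly distributed complex unit vector has
$\Ex|u_i|^4=2\,\Ex|u_i|^2|u_j|^2$. So it equals $G^*$, and by Carath\'eodory's
theorem finitely many bases give the same average. For a single block the rotated
eigenbasis alone will do. Our result is
\bigskip

\noindent {\bf Theorem 3}:\\
{\it Let $\tau$ be invertible with at most four different eigenvalues, and let $d$
be arbitrary. Then the bound (\ref{BV}) is attained, and so is (\ref{BD}) for
every weight $w$. This covers all invertible states if $d\le4$. If $\tau$ has at
most two different eigenvalues, the bounds are attained by ideal strategies.}
\bigskip
\bigskip

\noindent {\bf A criterion for complete positivity}
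\medskip

\noindent The theorem of Maxfield and Minc fails for five or more rows \cite{BS},
so that general states require another tool. Ball and Prodromou \cite{BP} proved
that every central section of the cube $[-1,1]^d$ carries a probability measure
whose second moment dominates the identity of the subspace. We need a one-sided
variant, in which the hypothesis involves only the vectors
$\one_S=\sum_{i\in S}e_i$. The argument below is modelled on their result.

Let $L$ be a real positive semidefinite matrix with
\begin{equation}
L\one=0\qquad\text{and}\qquad\one_S^TL\,\one_S\le|S|\quad\text{for all }S\subset\{1,\dots,d\}.
\label{cut}
\end{equation}
We claim that $E+L$ is completely positive. By the separation theorem it suffices
to prove $\Tr Z(E+L)\ge0$ for every symmetric $Z$ that satisfies $p^TZp\ge0$ for
all non-negative vectors $p$.

Write $L=BB^T$ with $B$ of full column rank. After multiplying $B$ from the right
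by an orthogonal matrix, we may assume that $B^TZB=-\diag(\zeta_1,\zeta_2,\dots)$
with $\zeta_1\ge\zeta_2\ge\dots$ Let $r$ be the number of positive $\zeta_l$. For
$0\le k\le r$ let $\mathcal P_k$ be the set of vectors $x$ such that $x_l=0$ for
$l>k$ and $\one+Bx$ has non-negative entries. The columns of $B$ are independent
and orthogonal to $\one$, so $\mathcal P_k$ is a bounded polytope of dimension $k$. Moreover
$\{0\}=\mathcal P_0\subset\mathcal P_1\subset\dots\subset\mathcal P_r$.

At a vertex $x$ of $\mathcal P_k$, the set $S$ of vanishing entries of $\one+Bx$
has at least $k$ elements. By (\ref{cut}),
\[
|S|=-\one_S^TBx\le|B^T\one_S|\,|x|\le\sqrt{|S|}\;|x| .
\]
Hence every vertex of $\mathcal P_k$ satisfies $|x|^2\ge k$.

Every point of a polytope is an average of vertices. Starting from $x^{(0)}=0$, we
can therefore choose $x^{(k)}$ as a random vertex of $\mathcal P_k$ whose
conditional mean, given the earlier choices, is $x^{(k-1)}$. The final vector
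$x=x^{(r)}$ has mean zero, and Jensen's inequality gives
\[
\Ex\sum_{l\le k}x_l^2\ \ge\ \Ex\,|x^{(k)}|^2\ \ge\ k\qquad(k=1,\dots,r).
\]
We multiply these inequalities by $\zeta_k-\zeta_{k+1}$ for $k<r$ and by $\zeta_r$
for $k=r$. Their sum is $\Ex\sum_{l\le r}\zeta_lx_l^2\ge\sum_{l\le r}\zeta_l$. For
the non-negative vector $p=\one+Bx$ we conclude that
\[
0\le\Ex\,p^TZp=\one^TZ\one-\Ex\sum_{l\le r}\zeta_lx_l^2
\le\one^TZ\one-\sum_{l\le r}\zeta_l\le\Tr Z(E+L).
\]
This proves
\bigskip

\noindent {\bf Lemma 2}:\\
{\it If $L$ is positive semidefinite and satisfies (\ref{cut}), then $E+L$ is
completely positive.}
\bigskip
\bigskip

\noindent {\bf The volume in dimensions up to fourteen}
\medskip

\noindent Let $G^*$ belong to the volume, with $d$ still arbitrary, and put
\[
C=\Lambda G^*\Lambda,\qquad H=C^{-1},\qquad \mu_i=H_{ii}/2,\qquad L=C\circ H-I,
\]
where $I$ is the unit matrix. Equation (\ref{sv}) says that
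$(\mu_i+\mu_j)\,C_{ij}=1+L_{ij}$ for $i\ne j$. For $i=j$ the same relation holds by
the definition of $\mu_i$. In particular $L_{ij}>-1$, and
\begin{equation}
C=K\circ(E+L),\qquad
K_{ij}=\frac1{\mu_i+\mu_j}=\int_0^\infty{\rm e}^{-t\mu_i}\,{\rm e}^{-t\mu_j}\,dt .
\label{fact}
\end{equation}
The integral shows that $K$ is completely positive. It is therefore enough to
verify the hypotheses of Lemma~2 for $L$.

From $CH=I$ we get $L\one=0$. That $L$ is positive semidefinite is Fiedler's
inequality \cite{HJ}. Indeed, with $N=H^{1/2}\diag(x)\,C^{1/2}$ we have
$x^TLx=\Tr(NN^T)-\Tr(N^2)\ge0$.
\bigskip

The key step is an estimate for the rows of $L$. By (\ref{fact}) we have $C=K+J$,
where $J=K\circ L$ is positive semidefinite by the Schur product theorem. Fix $i$,
let $h$ be the $i$-th column of $H$, and put $\ell_i=L_{ii}$ and $\sigma=(Jh)_i$.
Since $K_{ii}H_{ii}=1$, and $K_{ij}H_{ij}=L_{ij}/(1+L_{ij})$ for $j\ne i$,
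\[
\sigma=\ell_i+\sum_{j:\,j\ne i}\varphi(L_{ij})\ge0,\qquad\varphi(t)=\frac{t^2}{1+t}\,.
\]
From $Ch=e_i$ we obtain $(Kh)_i=1-\sigma$ and $h^TKh+h^TJh=H_{ii}=1/K_{ii}$. The
Cauchy--Schwarz inequalities for the forms $K$ and $J$, applied to $e_i$ and $h$,
read
\[
(1-\sigma)^2\le K_{ii}\;h^TKh\,,\qquad\sigma^2\le\ell_i\,K_{ii}\;h^TJh\,.
\]
Hence $\ell_i(1-\sigma)^2+\sigma^2\le\ell_i$, which means
$\sigma\le2\ell_i/(1+\ell_i)$. In other words,
\begin{equation}
\sum_{j:\,j\ne i}\varphi(L_{ij})\ \le\ \frac{\ell_i(1-\ell_i)}{1+\ell_i}\,.\label{row}
\end{equation}
In particular $0\le\ell_i\le1$. At the tracial state, where $L_{ij}=-1/(d+1)$ for
$j\neq i$, (\ref{row}) holds with equality.
\bigskip

Now suppose that the inequality in (\ref{cut}) fails for a set $S$ with $s$
elements. Because of $L\one=0$, its left side is the same for $S$ and for the
complement, so we may assume $s\le d/2$. Since $\ell_i\le1$, we have $s\ge2$, and
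hence $m=d-s\ge2$ and $d\geq4$. Let $\ell$ be the mean of the $\ell_i$ with
$i\in S$, and let $z=\one_S^TL\one_S/s>1$. The entries $L_{ij}$ with $i\in S$ and
$j\notin S$ have the mean $-z/m$. Those with $i,j\in S$ and $i\ne j$ have the mean
$(z-\ell)/(s-1)$.

The function $\varphi$ is convex on $(-1,\infty)$, with its minimum at $0$, and the
right side of (\ref{row}) is concave in $\ell_i$. Averaging (\ref{row}) over
$i\in S$ and using $z>1\ge\ell$, we find
\begin{align*}
\frac{\ell(1-\ell)}{1+\ell}
&\ \ge\ m\,\varphi\Big(-\frac zm\Big)+(s-1)\,\varphi\Big(\frac{z-\ell}{s-1}\Big)\\
&\ \ge\ \frac1{m-1}+\frac{(1-\ell)^2}{s-\ell}\ \ge\ \frac{(2-\ell)^2}{d-1-\ell}\,.
\end{align*}
The last step is the Cauchy--Schwarz inequality. When the denominators are
cleared, the cubic terms cancel and there remains
\begin{equation}
(d-3)\,\ell^2-(d-1)\,\ell+4\le0 .\label{quad}
\end{equation}
The discriminant of this polynomial is $(d-9)^2-32$. It is negative for
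$4\le d\le14$, so that in these dimensions (\ref{quad}) is impossible. Thus
(\ref{cut}) holds for all $d\le14$, and $G^*$ is completely positive. We arrive at
\bigskip

\noindent {\bf Theorem 4}:\\
{\it Let $d\le14$ and let $\tau$ be any invertible state. Then the minimum of
$1/\det\M$ over all generalized measurements equals the right side of (\ref{BV}).
The best strategies are exactly those with $\M=\M[G^*]$. One of them consists of a
filter commuting with $\tau$, followed by a measurement in the Fourier basis with
random phases.}
\bigskip
\bigskip

\noindent {\bf Comparison with mutually unbiased observables}
\medskip

\noindent The unbiased strategy of Ref.~\cite{EN} has $G=gE+(1-g)\Lambda^{-1}$
with $0<g<1$. In the coordinates $(G_{ij})_{i<j}$, the set $\mathcal I$ contains
the origin and the point $(1,\dots,1)$. It also contains a positive multiple of
each coordinate vector, which comes from mixing a single pair of eigenvectors. So
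$(g,\dots,g)$ is an interior point of $\mathcal I$, and it can be best among ideal
strategies only if it solves (\ref{sv}) or (\ref{sd}), respectively.

Here $G^{-1}v_{ij}=(e_i-e_j)/(1-g)$. For the volume and for the infidelity the
equations become $\lambda_i+\lambda_j=2(1-g)/g$. For the Hilbert--Schmidt distance
they become $\sqrt{\lambda_i\lambda_j}=(1-g)/g$. If $d\ge3$, either condition for
all $i\ne j$ forces the eigenvalues to be equal. This answers the question left
open in Ref.~\cite{EN}:
\bigskip

\noindent {\bf Corollary}:\\
{\it Let $d\ge3$, and let $\tau$ be invertible and not tracial. For each of the
volume, the Hilbert--Schmidt distance and the infidelity, there is an ideal
strategy that is strictly better than every phase averaged mixture of the
eigenbasis with bases unbiased to it.}
\bigskip
\bigskip

\noindent {\bf Remarks on the remaining cases}
\medskip

\noindent We expect that, for these three losses, the bounds of Theorem~1 are
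attained in every dimension, but we have not proved this. For states with five or
more different eigenvalues the question is open for the two distances, and for the
volume if $d\ge15$. The number $14$ enters only through (\ref{quad}), whereas
(\ref{fact}), (\ref{row}) and Lemma~2 hold for all $d$. For a given state in any
dimension, (\ref{cut}) therefore certifies that the volume bound is attained. This
is the case, in particular, whenever the largest eigenvalue of
$G^*\circ(G^*)^{-1}=L+I$ is at most $2$.

For $d\ge4$ and three or more different eigenvalues, we also do not know whether
the filter can be dispensed with, i.e.\ whether ideal measurements reach the
optimum as they do in three dimensions.

\end{document}
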